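# Approximate Collapsibility via Pairwise Association

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact collapsibility gives no dimension reduction on a graph without complete separators, such as a lattice. We therefore ask for the smallest margin whose fitted model reproduces the full maximum likelihood estimate on a target set to within $\varepsilon$. We consider hierarchical log-linear models with bounded interactions on graphs of subexponential growth. The error of collapsing decays exponentially in the radius retained, in the fitted table and in all its slices, if and only if the conditional association of pairs of variables decays exponentially. The bound is deterministic and does not involve the number of variables. For ferromagnetic fits on lattices of dimension $d\ge 3$, the worst-case size of the minimal set jumps at the Curie point from order $\log^d(1/\varepsilon)$ to a fixed fraction of all variables. We also treat Gaussian models, with an explicit bound that holds on every graph under diagonal dominance.

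## 1 Introduction

A log-linear model is collapsible onto a set of variables when fitting and marginalizing can be done in either order. Asmussen & Edwards (1983) characterized this property. Madigan & Mosurski (1990) then asked for the smallest collapsible set containing a given target, and found it for decomposable models. General graphs were treated by Wang et al. (2011) and Heng & Sun (2023). Most recently, Heng et al. (2025) reduced collapsibility to a condition on pairs of vertices and derived the close minimal separator absorption (CMSA) algorithm.

The purpose of this work is to answer a question about a few variables from a small table. Exact collapsibility often cannot do so. On a square lattice, the minimal collapsible set containing two non-adjacent variables is the whole lattice, however weak the interactions. The question that remains is how large an error is made by collapsing anyway.

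We answer it for graphs of subexponential growth, which include lattices of every dimension. Suppose that conditional associations in the fitted distribution decay exponentially with distance. Then discarding every variable farther than $r$ from the target, and refitting, changes the estimate by $O(e^{-cr})$. This holds for every table with such a fit, whether or not the model is true. The condition is also necessary, in the sense of Theorem 2. For ferromagnetic models it covers the whole range up to the phase transition, where we determine the order of the minimal set. In dimension three or more, no set of bounded size suffices beyond the transition.

The classical theory of correlation decay (Dobrushin & Shlosman, 1987) shows that margins depend locally on parameters. Collapsibility concerns the inverse map, because every parameter is re-estimated from the smaller table. Locality of the inverse Ising problem was argued on physical and numerical grounds by Cocco & Monasson (2012). For sufficiently weak interactions, the inverse map can be controlled by cluster expansions (Haah et al., 2022). Meng et al. (2014), Mizrahi et al. (2014) and Massam & Wang (2015) fit local models with a saturated boundary and study their sampling properties under a correct model. We know of no earlier dimension-free bound on the discrepancy between the two fits of a given table that holds up to a phase transition.

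The difficulty is that collapsing is a perturbation of order one at every boundary vertex, so linearization does not apply. Nor is the collapsed fit known in advance to have decaying correlations, or even bounded parameters. Our main tool, Proposition 1, compares two members of a log-linear model while making assumptions on only one of them.

## 2 Hierarchical log-linear models and decay of association

Let $V$ index $n$ variables $X_v$. Each has finitely many levels, one of which is the baseline. Let $\mathcal D$ be the family of non-empty subsets of the generators, assumed to contain all singletons. The model $\mathcal L$ consists of the distributions
$$\log p(x)=\text{const}+\sum_{D\in\mathcal D}\lambda_D(x_D),$$
where $\lambda_D$ vanishes if any of its arguments is at baseline.

For a function $F$, let $\delta_vF$ be the largest change in $F$ caused by altering $x_v$ alone. Möbius inversion gives
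$$\|\lambda_D\|_\infty\le 2^{|D|}\,\delta_v\log p\qquad(v\in D).\tag{1}$$
The same bound applies to the terms of $\log(q/p)$ for $p,q\in\mathcal L$. We write $p_A$ for a margin and $\|\cdot\|$ for total variation distance.

The interaction graph $G$ joins two vertices that share a generator. All fits factorize over connected components, so we take $G$ to be connected. Graph distance is $\rho$, with $\rho(u,\emptyset)=\infty$.

The maximum likelihood estimate $\hat p$ is the unique member of $\mathcal L$ whose $D$-margins equal the observed proportions for all $D\in\mathcal D$. It exists if and only if some positive table has these margins (Lauritzen, 1996, Ch. 4). For $B\subseteq V$, the marginal model $\mathcal L_B$ retains the terms with $D\subseteq B$.

For $p\in\mathcal L$, let $p^B$ be the unique member of $\mathcal L_B$ that has the margins $p_D$ for all $D\in\mathcal D$ with $D\subseteq B$. If a table has fit $\hat p$, then the fit of $\mathcal L_B$ to its $B$-margin is $\hat p^B$. The effect of collapsing thus depends on the table only through its fit. We allow real proportions, so every $p\in\mathcal L$ is a fit.

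**Condition 1.** Every ball of radius $r$ in $G$ has at most $g(r)$ vertices, where $r^{-1}\log g(r)\to0$.

**Condition 2.** For all $v$ and $x$, $p(x_v\mid x_{V\setminus\{v\}})\ge b>0$.

**Condition 3.** There are $K,\mu>0$ such that, for all $u\ne v$, all $S\subseteq V\setminus\{u,v\}$ and all $x_S,x_u,x_u'$,
$$\|p_v(\cdot\mid x_u,x_S)-p_v(\cdot\mid x'_u,x_S)\|\le Ke^{-\mu\rho(u,v)}.$$

Condition 3 is the pairwise form of strong spatial mixing. It does not require the interactions to be small.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $g,b,K,\mu$ and may change between occurrences. Condition 1 bounds the degrees and the number of sets $D$ containing a vertex. It also bounds $\sum_ve^{-s\rho(u,v)}$ for each fixed $s>0$.

## 3 Approximately collapsible sets

### 3.1 The error of collapsing

For $A\subseteq B\subseteq V$, define
$$\operatorname{err}_p(A,B)=\|p_A-(p^B)_A\|.$$

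**Definition 1.** Given a class of fits $\mathcal P\subseteq\mathcal L$, a set $B\supseteq A$ is *$\varepsilon$-collapsible for $A$* if $\operatorname{err}_p(A,B)\le\varepsilon$ for every $p\in\mathcal P$.

As in Madigan & Mosurski (1990), the set is chosen before the table is seen. If $\mathcal L$ is collapsible onto $B$, the error is zero for every fit.

**Theorem 1.** *Let $p\in\mathcal L$ and suppose that Conditions 1–3 hold. For all $A\subseteq B\subseteq V$,*
$$\operatorname{err}_p(A,B)\le C\sum_{u\in A}e^{-c\rho(u,V\setminus B)}.\tag{2}$$
*Moreover, for each $D\in\mathcal D$ with $D\subseteq B$, the terms $\lambda_D$ of $p$ and $p^B$ differ by at most $Ce^{-c\rho(D,V\setminus B)}$.*

### 3.2 A weighted inequality between two fits

Conditions 1–3 are in force throughout this subsection. Write
$$E_\Lambda F=E_p(F\mid X_{V\setminus\Lambda}),\qquad k(u,v)=e^{-\mu\rho(u,v)/2}.$$
The same conditional expectation under another distribution $q$ is denoted by $E^q_\Lambda$. Lemmas 1–3 adapt the comparison method of Dobrushin & Shlosman (1987). We prove them in the form we need.

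**Lemma 1.** *There is a constant $C_1$ such that, for all $F$, $\Lambda$ and $u\notin\Lambda$,*
$$\delta_u(E_\Lambda F)\le C_1\sum_{v\in\Lambda\cup\{u\}}k(u,v)\,\delta_vF.$$

*Proof.* Let $x,x'$ be configurations of $V\setminus\Lambda$ that differ only at $u$, and let $\pi,\pi'$ be the corresponding conditional laws on $\Lambda$. Replacing $F(\cdot,x')$ by $F(\cdot,x)$ costs at most $\delta_uF$.

For $j\ge1$, put $Z_j=\{v\in\Lambda:\rho(u,v)=j\}$. Couple the variables of $Z_j$ under $\pi$ and $\pi'$ one at a time. While the two copies agree, Condition 3 bounds the chance of disagreement at the next variable by $Ke^{-\mu j}$. The laws on $Z_j$ are therefore within $g(j)Ke^{-\mu j}$ of each other. The sphere of radius $j$ separates $u$ from all more distant vertices, so the same bound holds for the laws on $\{v\in\Lambda:\rho(u,v)\ge j\}$.

Let $F_j$ be $F(\cdot,x)$ with the variables of $\Lambda$ at distance less than $j$ from $u$ set to baseline. Then $F_1=F(\cdot,x)$, and $F_j$ is constant for large $j$. The difference $F_j-F_{j+1}$ depends only on variables at distance at least $j$, and its absolute value is at most $\sum_{v\in Z_j}\delta_vF$. Hence
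$$|E_\pi F_1-E_{\pi'}F_1|\le\sum_{j\ge1}2g(j)Ke^{-\mu j}\sum_{v\in Z_j}\delta_vF .$$
Since $g(j)\le Ce^{\mu j/2}$, the lemma follows. ∎

Call $w:V\to(0,\infty)$ *slowly varying* if $w(u)\le e^{\mu\rho(u,v)/4}w(v)$ for all $u,v$. Put $|F|_w=\sum_uw(u)\delta_uF$.

**Lemma 2.** *There is a constant $\ell$ with the following property. For every $F$ and every slowly varying $w$, there is a set $\Lambda$, each of whose connected components lies in a ball of radius $\ell$, such that*
$$C_1\sum_{u\notin\Lambda}w(u)\sum_vk(u,v)\,\delta_vF\le\tfrac12|F|_w.\tag{3}$$
*In particular, $|E_\Lambda F|_w\le|F|_w/2$.*

*Proof.* Give $u$ the mass $\nu(u)=C_1w(u)\sum_vk(u,v)\delta_vF$. Since $\sum_uw(u)k(u,v)\le Cw(v)$, we have $\nu(V)\le C_2|F|_w$ for a constant $C_2$. Set $\eta=1/(2C_2)$ and choose $\ell\ge 1$ with $(1+\eta)^\ell\ge g(\ell)$.

We use ball growing (Awerbuch, 1985). Among the remaining vertices, initially all of $V$, take $z$ of largest mass. Let $R_j$ be the set of remaining vertices within distance $j$ of $z$. Some $j<\ell$ satisfies $\nu(R_{j+1})\le(1+\eta)\nu(R_j)$, since otherwise $\nu(R_\ell)>g(\ell)\nu(z)$. Move $R_j$ into $\Lambda$, discard $R_{j+1}\setminus R_j$, and repeat.

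The pieces placed in $\Lambda$ are mutually non-adjacent, and the discarded mass is at most $\eta\nu(V)$. This proves (3). The last assertion follows from Lemma 1, because $E_\Lambda F$ does not depend on $x_\Lambda$. ∎

Now let $q\neq p$ be an arbitrary member of $\mathcal L$. Write
$$\log(q/p)=\text{const}+\sum_{D\in\mathcal D}t_D,\qquad a_v=\delta_v\log(q/p),$$
and define the slowly varying function
$$w_q(u)=\max_v e^{-\mu\rho(u,v)/4}\min(1,a_v).$$

**Lemma 3.** *For every $F$, $|E_qF-E_pF|\le C|F|_{w_q}$.*

*Proof.* Given $X_{V\setminus\Lambda}$, both $p$ and $q$ factorize over the components $M$ of $\Lambda$. On $M$, the logarithm of their ratio oscillates by at most $s=\sum_{v\in M}a_v$. Their distance there is thus at most $1-e^{-s}\le\min(1,s)$. Exchanging one component at a time gives
$$|E^q_\Lambda F-E_\Lambda F|\le\sum_M\Big\{\sum_{v\in M}\min(1,a_v)\Big\}\sum_{u\in M}\delta_uF.\tag{4}$$
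For the set $\Lambda$ of Lemma 2, the components have bounded size and diameter, so the right side is at most $C|F|_{w_q}$.

Let $H$ be the supremum of $|E_qF-E_pF|/|F|_{w_q}$ over non-constant $F$. It is finite because the table is finite and $w_q>0$. Since
$$E_qF-E_pF=E_q(E_\Lambda^qF-E_\Lambda F)+(E_q-E_p)E_\Lambda F,$$
we obtain $H\le C+H/2$. ∎

The numbers $a_v$ may be large, so we measure them by $\varphi(a)=\min(a,a^2)$. We shall use
$$ay\le\varphi(a)+y^2\quad(a\ge0,\ 0\le y\le1),\qquad w_q(u)^2\le\sum_vk(u,v)\varphi(a_v).\tag{5}$$
Let $t^\Lambda=\sum_{D\cap\Lambda\neq\emptyset}t_D$. Let $\Lambda^\circ$ be the set of vertices of $\Lambda$ all of whose neighbours lie in $\Lambda$. The next lemma is a conditional form of strict convexity, in the spirit of Griffiths & Ruelle (1971).

**Lemma 4.** *For every $\Lambda$, $E_q(t^\Lambda-E_\Lambda t^\Lambda)\ge c\sum_{v\in\Lambda^\circ}\varphi(a_v)$.*

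*Proof.* Fix the variables outside $\Lambda$, and let $\pi,\pi'$ be the conditional laws under $p,q$. Since $\pi'\propto\pi\exp(t^\Lambda)$,
$$E_{\pi'}t^\Lambda-E_\pi t^\Lambda=\mathrm{KL}(\pi'\,\|\,\pi)+\mathrm{KL}(\pi\,\|\,\pi')\ge\mathrm{KL}(\pi\,\|\,\pi').$$
We keep this divergence because it is an average under $\pi$, where Condition 2 is available.

Let $I\subseteq\Lambda^\circ$ contain no adjacent pair. Under both laws, its variables are independent given the others. By the chain rule, $\mathrm{KL}(\pi\,\|\,\pi')$ is at least the sum over $v\in I$ of the $\pi$-average divergence between the two laws of $X_v$ given its neighbours.

Each configuration of those neighbours has $\pi$-probability at least $b^{g(1)}$. For one such configuration, the log-ratio of the two laws of $X_v$ has oscillation exactly $a_v$. Let $Y$ be this log-ratio, of $q$ to $p$, centred under $p$. Every value of $Y$ has probability at least $b$, so $\max Y\ge ba_v$. The divergence equals
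$$\log Ee^Y=\log\{1+E(e^Y-1-Y)\}\ge\log\{1+b(e^{ba_v}-1-ba_v)\}\ge c\varphi(a_v).$$
The last step holds because the preceding expression is continuous and positive for $a_v>0$, quadratic near zero and asymptotically linear.

Finally, partition $\Lambda^\circ$ into at most $g(1)$ such sets $I$, add the resulting inequalities, and average the outside variables under $q$. ∎

**Proposition 1.** *There is a constant $\gamma\in(0,\mu/4]$ such that, for every $q\in\mathcal L$ and every $o\in V$,*
$$\sum_ve^{-\gamma\rho(o,v)}\varphi(a_v)\le C\sum_{D\in\mathcal D}e^{-\gamma\rho(o,D)}\,\|t_D\|_\infty\,\|q_D-p_D\|.\tag{6}$$

*Proof.* We may assume $q\ne p$. Let $\Lambda$ be the ball of radius $j\ge0$ about $o$. Since $E_pE_\Lambda=E_p$,
$$E_q(t^\Lambda-E_\Lambda t^\Lambda)=(E_q-E_p)t^\Lambda-(E_q-E_p)E_\Lambda t^\Lambda .\tag{7}$$

By the Markov property, $E_\Lambda t^\Lambda$ depends only on the variables at distance $j+1$ from $o$. Also, (1) gives $\delta_vt^\Lambda\le Ca_v$ for every $v$. Lemmas 3 and 1, followed by (5), yield
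$$|(E_q-E_p)E_\Lambda t^\Lambda|\le C\!\!\sum_{u:\rho(o,u)=j+1}\!\!w_q(u)\sum_vk(u,v)a_v\le C\!\!\sum_{u:\rho(o,u)=j+1}\ \sum_vk(u,v)\varphi(a_v).$$
Applying Lemma 4 to the left side of (7), we find
$$\sum_{v:\rho(o,v)<j}\varphi(a_v)\le C\!\!\sum_{D:\rho(o,D)\le j}\!\!\|t_D\|_\infty\|q_D-p_D\|+C\!\!\sum_{u:\rho(o,u)=j+1}\ \sum_vk(u,v)\varphi(a_v).$$

Take $0<\gamma\le\min(1,\mu/4)$, multiply by $(1-e^{-\gamma})e^{-\gamma j}$, and sum over $j\ge0$. Let $\Phi$ and $\Psi$ be the sums on the left and right of (6). Then
$$e^{-\gamma}\Phi\le C\Psi+C(e^\gamma-1)\sum_{u,v}e^{-\gamma\rho(o,u)}k(u,v)\varphi(a_v).$$
The triangle inequality gives
$$e^{-\gamma\rho(o,u)}k(u,v)\le e^{-\gamma\rho(o,v)}e^{-\mu\rho(u,v)/4}.$$
Hence $\Phi\le C\Psi+C\gamma\Phi$, with $C$ independent of $\gamma$. Choose $\gamma$ so that $C\gamma\le1/2$. ∎

*Proof of Theorem 1.* Let $q$ be the product of $p^B$ and the uniform distribution on $V\setminus B$. Then $q\in\mathcal L$, and we may assume $q\ne p$.

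If $D\subseteq B$, then $q_D=p_D$, so $D$ contributes nothing to (6), however large $t_D$ may be. If $D\not\subseteq B$, then $q$ has no $D$-term, and $\|t_D\|_\infty=\|\lambda_D\|_\infty\le C$ by (1) and Condition 2. Such a set satisfies $\rho(o,D)\ge r-1$, where $r=\rho(o,V\setminus B)$. The right side of (6) is therefore at most $Ce^{-\gamma r/2}$.

It follows from (5) and (6) that both $w_q(o)$ and $a_o$ are at most $Ce^{-\gamma r/4}$. Lemma 3, applied to indicators of events determined by $X_A$, gives (2). The statement about interactions follows from (1). ∎

**Remark 1.** The roles of the two fits can be exchanged in this proof. Suppose that Conditions 2 and 3 hold for the collapsed fit, extended by independent uniform variables. Then (2) holds with the extra factor $\max_{D\not\subseteq B}\|\lambda_D\|_\infty^{1/2}$, where the $\lambda_D$ belong to the full fit. Decay of association can thus be checked on the small table, and the discarded variables may have long-range order.

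### 3.3 Characterization via pairwise association

A *slice* of $p$ is a conditional distribution $p'=p(\cdot\mid x_S)\in\mathcal L_{V\setminus S}$, where $S$ may be empty.

**Theorem 2.** *Consider any family of models and fits satisfying Conditions 1 and 2 with common $g$ and $b$. The following are equivalent.*

1. *Condition 3 holds throughout the family with common $K$ and $\mu$.*
2. *There are $C,c>0$ such that every slice $p'$ of every fit satisfies*
$$\operatorname{err}_{p'}(A,B)\le C\sum_{u\in A}e^{-c\rho(u,V\setminus(B\cup S))}\qquad(A\subseteq B\subseteq V\setminus S).$$
3. *Statement 2 holds for targets with two elements.*

*Proof.* Assume statement 1. The product of $p'$ and the uniform distribution on $S$ belongs to $\mathcal L$. It satisfies Conditions 2 and 3 with the same constants, since no variable has more than $1/b$ levels. Its collapsed fit on $B\cup S$ is the product of $(p')^B$ and the uniform distribution. Theorem 1 gives statement 2, which contains statement 3.

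Assume statement 3. It suffices to treat pairs with $\rho(u,v)\ge2$. Put $r=\lfloor\rho(u,v)/2\rfloor-1$, and let $B$ consist of the vertices outside $S$ within distance $r$ of $u$ or $v$. No generator meets both balls. Hence $X_u$ and $X_v$ are independent under $(p')^B$, with margins $p'_u$ and $p'_v$. Therefore
$$\sum_{x_u}p'_u(x_u)\,\|p'_v(\cdot\mid x_u)-p'_v\|=\operatorname{err}_{p'}(\{u,v\},B)\le2Ce^{-cr}.$$
Since $p'_u(x_u)\ge b$, Condition 3 follows. ∎

Heng et al. (2025) showed that exact collapsibility is decided by pairs of vertices. By Theorem 2, pairs also decide approximate collapsibility, with weak association taking the place of separation.

### 3.4 Truncated separator absorption

For a graphical model, Theorem 1 can be combined with exact collapsing.

**Algorithm 1.** The input is a target $A$ and a tolerance $\varepsilon$.

1. With $C,c$ as in (2), take the least integer $r\ge0$ such that $C|A|e^{-cr}\le\varepsilon$. Find the set $U$ of vertices within distance $r$ of $A$.
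2. Run CMSA on the induced graph $G_U$ with target $A$, and call its output $B$.
3. Fit $\mathcal L_B$ to the $B$-margin of the table.

The model $\mathcal L_U$ is collapsible onto $B$, so $\operatorname{err}_p(A,B)=\operatorname{err}_p(A,U)\le\varepsilon$. We have $|U|\le|A|g(r)$, and the first two steps take $O(|U|^2)$ time. The cost of the fit is also bounded independently of $n$. Similarly, the second part of Theorem 1 gives all interactions of the full estimate to accuracy $\varepsilon$ from $n$ fits of bounded size.

### 3.5 The role of volume growth

Our lower bounds use Ising models,
$$p(x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_vh_vx_v\Big),\qquad x_v=\pm1,\tag{8}$$
where $E$ is the edge set of $G$.

**Lemma 5.** *Let $h=0$ in (8). Suppose that $B$ is partitioned into $B_0,B_1,B_2$, that no edge joins $B_1$ to $B_2$, and that all couplings at vertices of $B_0$ vanish. If $u\in B_1$ and $v\in B_2$, then*
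$$\operatorname{err}_p(\{u,v\},B)=|E_p(X_uX_v)|/2.$$

*Proof.* The product of $p^{B_1}$, $p^{B_2}$ and the uniform distribution on $B_0$ lies in $\mathcal L_B$. It has the vertex and edge margins of $p$, so it equals $p^B$. Under it, $X_u$ and $X_v$ are independent and uniform. Under $p$, their joint probabilities are $\{1+x_ux_vE_p(X_uX_v)\}/4$. ∎

**Example 1.** Condition 1 cannot be replaced by a bound on degrees. Take two complete binary trees of depth $j$ and identify corresponding leaves. Give the tree edges a coupling $\beta$ for which $\tau=\tanh\beta$ satisfies $2\tau^2>1$. Join each internal vertex to its mirror image through a new vertex, by two edges with zero coupling. Set $h=0$. All degrees are at most four, and Condition 2 holds uniformly in $j$.

The triples so formed, together with the leaves, are blocks arranged in a tree. Along any path of blocks the variables form a Markov chain, also after conditioning on any $x_S$. Each admissible state of the next block has conditional probability at least $b^3$, so each step contracts total variation by a factor $1-b^3$. Distance in $G$ exceeds block distance by at most four. Thus Condition 3 holds uniformly in $j$.

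Let $z_j$ be the correlation between the two roots. Series and parallel reduction give $z_0=1$ and
$$z_j=\frac{2\tau^2z_{j-1}}{1+\tau^4z_{j-1}^2}.$$
This map is increasing on $[0,1]$ and fixes $z_*=(2\tau^2-1)^{1/2}/\tau^2\in(0,1]$, so $z_j\ge z_*$. Take the two roots as the target. By Lemma 5, every neighbourhood of radius less than $j$ has error at least $z_*/2$.

## 4 Studies of particular models

### 4.1 Sampled tables

Theorem 1 places its assumptions on the fit. When the model is true, the fit inherits them from the population once the sample size $N$ exceeds a constant multiple of $\log n$. We first prove that strong spatial mixing survives small perturbations, a fact due on lattices to Dobrushin & Shlosman (1987).

**Lemma 6.** *Under Conditions 1–3 for $p$, there is a constant $\eta_0>0$ such that every $q\in\mathcal L$ with $\max_va_v\le\eta_0$ satisfies Conditions 2 and 3, with constants $b/2$, $C$ and $\mu/4$.*

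*Proof.* Condition 2 holds if $\eta_0\le\log2$.

Let the components of $\Lambda$ lie in balls of radius $\ell$, and let $z\notin\Lambda$. Let $\Lambda'$ be the union of the components adjacent to $z$. Then $E^q_\Lambda F=E^q_{\Lambda'}F'$, where $F'=E^q_{\Lambda\setminus\Lambda'}F$. For $v\in\Lambda'\cup\{z\}$ we have $\delta_vF'\le\delta_vF$, because $v$ has no neighbour in $\Lambda\setminus\Lambda'$. Apply Lemma 1 and (4) to $\Lambda'$ and $F'$. As $k(z,v)\ge c$ on $\Lambda'$, for small $\eta_0$ we get
$$\delta_z(E^q_\Lambda F)\le(C_1+C\eta_0)\sum_vk(z,v)\delta_vF\le\tfrac32C_1\sum_vk(z,v)\delta_vF.\tag{9}$$

Now fix configurations $x,x'$ of $T=S\cup\{u\}$ that differ only at $u$, and set $w(v)=e^{-\mu\rho(u,v)/4}$. Let $H$ be the supremum of $|E_q(F\mid x)-E_q(F\mid x')|/|F|_w$ over non-constant functions of $X_{V\setminus T}$. It is finite.

Given $F$, take $\Lambda$ from Lemma 2 and put $F_1=E^q_{\Lambda\setminus T}F$. This leaves both conditional expectations unchanged. By (9) and (3),
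$$|F_1(\cdot,x)-F_1(\cdot,x')|\le C|F|_w,\qquad|F_1(\cdot,x)|_w\le\tfrac34|F|_w.$$
Hence $H\le C+3H/4$. Taking $F$ to be an indicator depending only on $X_v$ gives Condition 3. ∎

**Theorem 3.** *Draw $N$ independent observations from $p\in\mathcal L$, and suppose that Conditions 1–3 hold. With probability at least $1-Cne^{-cN}$, the estimate $\hat p$ exists and satisfies the conclusions of Theorem 1 simultaneously for all $A\subseteq B\subseteq V$.*

*Proof.* Fix a small constant $\eta\in(0,1)$. By Hoeffding's inequality, with the stated probability every observed $D$-margin is within $\eta$ of $p_D$.

On this event, mix the observed table with $p$, giving $p$ weight $s\in(0,1)$. The mixture is positive, so it has a fit $q\in\mathcal L$, and $\|q_D-p_D\|\le\eta$ for all $D$. Let $\Phi$ be the left side of (6). By (6), (1) and (5) with $y=\eta^{1/2}$,
$$\Phi\le C\eta\sum_ve^{-\gamma\rho(o,v)}a_v\le C\eta^{1/2}\Phi+C\eta^{3/2}.$$
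For small $\eta$ this gives $a_o\le\eta_0$ for every $o$, uniformly in $s$.

The interactions of $q$ are therefore bounded. As $s\to0$, a subsequence converges to a member of $\mathcal L$ with the observed margins. This limit is $\hat p$, and Lemma 6 allows us to apply Theorem 1 to it. ∎

For a target of bounded size, a radius of order $\log N$ makes the two estimates agree to $o(N^{-1/2})$. On a $d$-dimensional lattice, a margin with $O(\log^dN)$ variables thus reproduces the full estimate to within a negligible part of the sampling error. This remains true when $n$ grows like $e^{c'N}$ for small $c'>0$.

### 4.2 The size of the minimal set in ferromagnetic models

Let $G$ be the box $\{-m,\dots,m\}^d$ with nearest-neighbour edges, where $d\ge2$. Let $\mathcal P_\beta$ consist of the fits (8) with $0\le J_{uv}\le\beta$ and $|h_v|\le1$. Write $s(A,\varepsilon)$ for the least size of a set that is $\varepsilon$-collapsible for $A$ over $\mathcal P_\beta$. Let $\beta_c$ be the critical coupling of the Ising model on $\mathbb Z^d$, and let $e_1$ be the first unit vector. Constants in this subsection depend only on $d$ and $\beta$.

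Besides Griffiths' inequalities, we use three published results.

- In a ferromagnetic model with arbitrary fields, the non-negative difference $E(X_v\mid X_u=1)-E(X_v\mid X_u=-1)$ is at most its value at zero field (Ding et al., 2023).
- For $\beta<\beta_c$, the zero-field correlations on $\mathbb Z^d$ decay exponentially (Aizenman et al., 1987).
- For $d\ge3$ and $\beta>\beta_c$, there are $L$ and $\zeta>0$ with the following property. For every $j$, the zero-field model with coupling $\beta$ and free boundary on the slab $\{0,\dots,L-1\}\times\{-j,\dots,j\}^{d-1}$ has $E(X_0X_v)\ge\zeta$ for all $v$ (Bodineau, 2005; Grimmett, 2006, §5.7).

**Theorem 4.**

*(i) If $0<\beta<\beta_c$, then $s(A,\varepsilon)\le C|A|\log^d(1/\varepsilon)$ for all $m$, all $A$ and all $\varepsilon\le1/2$. For $A=\{-e_1,e_1\}$, we also have $s(A,\varepsilon)\ge c\log^d(1/\varepsilon)$ whenever $\varepsilon$ is small and $m\ge C\log(1/\varepsilon)$.*

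*(ii) If $\beta>\beta_c$ and $d\ge3$, there is $\varepsilon_0>0$ such that $s(\{-me_1,me_1\},\varepsilon_0)\ge n/3$ for all large $m$.*

*Proof.* (i) Conditions 1 and 2 are clear. Conditioning on $x_S$ gives a ferromagnetic model on $V\setminus S$ with altered fields. By the first result above, the left side of Condition 3 is at most the zero-field correlation of $X_u$ and $X_v$ in that model. By Griffiths' inequalities, this is at most the correlation on $\mathbb Z^d$ with all couplings equal to $\beta$. The second result gives Condition 3, and Theorem 1 gives the upper bound.

For the lower bound, consider an induced path with $j$ edges joining the two target vertices. Put coupling $\beta$ on its edges and set all other parameters to zero. If $B$ omits a vertex of the path, Lemma 5 gives error $\tau^j/2$, where $\tau=\tanh\beta$.

Let $z=(z_1,z')$ be a vertex of the box with $z_1\ge1$ and $|z'|_1\ge2$. Let $\Gamma$ be a shortest path from $0$ to $z'$ in $\mathbb Z^{d-1}$. The perimeter of the grid $\{-1,\dots,z_1\}\times\Gamma$ is an induced cycle. Deleting the origin leaves an induced path from $-e_1$ to $e_1$ that passes through $z$ and has $2|z|_1$ edges. So $B$ contains every such $z$ with $\tau^{2|z|_1}>2\varepsilon$. There are at least $c\log^d(1/\varepsilon)$ of them.

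(ii) Fix $z$ with $|z_1|\le m/2$. Put coupling $\beta$ on all edges within the boxes $R_-=\{v:v_1<z_1\}$ and $R_+=\{v:v_1>z_1\}$, and on the two edges from $z$ to $z\pm e_1$. Set all other parameters to zero.

Every side of $R_\pm$ has between $m/2$ and $2m+1$ vertices. For large $m$, any two points of one box are joined by a chain of at most $10d$ steps, each lying in a translated and rotated slab with $j=\lfloor m/5\rfloor$ inside that box. Griffiths' inequalities show that correlations increase with the domain and that
$$E(X_uX_y)\ge E(X_uX_v)E(X_vX_y).$$
By the third result, all correlations within $R_-$ or within $R_+$ are at least $\zeta^{20d}$. The two target variables therefore have correlation at least $\tau^2\zeta^{40d}$.

If $z\notin B$, Lemma 5 applies with $B_1=B\cap R_-$ and $B_2=B\cap R_+$. Take $\varepsilon_0=\tau^2\zeta^{40d}/3$. Then every $\varepsilon_0$-collapsible set contains all $z$ with $|z_1|\le m/2$, and there are at least $n/3$ of these. ∎

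### 4.3 Gaussian graphical models

Let $\Sigma$ be the fitted covariance matrix of a Gaussian graphical model, so that $\Theta=\Sigma^{-1}$ vanishes at non-adjacent pairs. The collapsed fit $\Sigma^B$ agrees with $\Sigma$ on the diagonal and on the edges of $G_B$, and its inverse vanishes elsewhere (Dempster, 1972).

Both fits are scale equivariant, so we may take $\Theta=I-R$, where $R$ has zero diagonal and holds the fitted partial correlations. For $u,o\in B$, let $\Delta_{uo}$ be the difference between the two fitted correlations, and put $r=\rho(o,V\setminus B)$.

**Theorem 5.**

*(i) If Condition 1 holds and the eigenvalues of $\Theta$ lie in $[\kappa^{-1},\kappa]$, then $|\Delta_{uo}|\le Ce^{-cr}$, with constants depending only on $g$ and $\kappa$.*

*(ii) On an arbitrary graph, if $\sum_z|R_{yz}|\le\alpha<1$ for every $y$, then*
$$|\Delta_{uo}|\le\frac{2\alpha^{r/2}}{1-\alpha}.$$

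*Proof.* Extend $\Sigma^B$ by an identity block to a matrix $\Sigma'$ on $V$. Put
$$T=(\Sigma')^{-1}-\Theta,\qquad Z=\Sigma-\Sigma'=\Sigma'T\Sigma,\qquad Y=\Sigma T\Sigma'T\Sigma .$$
Then $Y$ is positive semidefinite and $TZ=\Theta Y$. The Cauchy–Schwarz inequality gives $Z_{uo}^2\le\Sigma'_{uu}Y_{oo}$. Since the diagonals agree on $B$ and $\Sigma_{oo}\ge1$, we have $\Delta_{uo}^2\le Y_{oo}$.

Suppose that a non-negative diagonal matrix $\Omega=\operatorname{diag}(\omega)$ satisfies
$$x^{\top}\Omega\Theta x\ge x_o^2/2\quad\text{for all }x.\tag{10}$$
Then $Y_{oo}/2\le\operatorname{tr}(\Omega\Theta Y)=\sum_{y,z}\omega_yT_{yz}Z_{yz}$. For $y,z\in B$, one of $T_{yz}$ and $Z_{yz}$ vanishes. For all other pairs, their product is $R_{yz}\Sigma_{yz}$. Hence
$$\Delta_{uo}^2\le2\sum_{(y,z)\notin B\times B}\omega_y|R_{yz}\Sigma_{yz}|.\tag{11}$$

(i) We use exponential weights, as in Combes & Thomas (1973). Let $W=\operatorname{diag}\{e^{-s\rho(o,y)}\}$, where $\sinh s=1/(4\kappa^2)$. The matrix $\Theta$ is block tridiagonal with respect to the spheres about $o$, and each block has operator norm at most $\kappa$. So $W\Theta W^{-1}-\Theta$ has operator norm at most $2\kappa\sinh s=1/(2\kappa)$.

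It follows that $x^\top W^2\Theta x\ge|Wx|^2/(2\kappa)$, and $\Omega=\kappa W^2$ satisfies (10). Only vertices $y$ with $\rho(o,y)\ge r-1$ contribute to (11). By Condition 1, the sum is at most $Ce^{-sr}$.

(ii) Let $P=(|R_{yz}|)$ and $\omega_y=\sum_{j\ge0}(P^j)_{oy}$, so that $\omega-P\omega$ is the indicator of $o$. Then
$$x^\top\Omega\Theta x\ge\sum_y\omega_yx_y^2-\tfrac12\sum_{y,z}\omega_yP_{yz}(x_y^2+x_z^2)\ge\tfrac12\sum_y(\omega-P\omega)_y\,x_y^2,$$
which is (10). We have $|\Sigma_{yz}|\le(1-\alpha)^{-1}$. Since $P\omega\le\omega$,
$$\sum_{(y,z)\notin B\times B}\omega_yP_{yz}\le2\sum_{y\notin B}\omega_y\le\frac{2\alpha^r}{1-\alpha}.$$
Substitution in (11) completes the proof. ∎

No decaying bound in part (ii) can be uniform over $\alpha<1$. On a long cycle with partial correlations $\alpha/2$, all correlations tend to one as $\alpha\to1$. Collapsing onto two separated arcs makes the variables in different arcs independent.

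## 5 Discussion

The minimal collapsible set of Madigan & Mosurski (1990) depends only on the model, and is often the whole set of variables. Once a tolerance is allowed, the strength of association matters as well. On graphs of subexponential growth, exponential decay of pairwise conditional association is necessary and sufficient for collapsing to be exponentially accurate in every slice. Separator algorithms can then be run inside a neighbourhood whose size does not depend on the dimension.

Several questions remain. The constants in Theorem 1 have not been optimized, and the radius they give will be conservative. Theorem 4 does not cover $\beta=\beta_c$, and its second part relies on a slab theorem for $d\ge3$. On graphs of exponential growth, Example 1 shows that Condition 3 is not enough. Theorem 5(ii) suggests that a summability condition may take its place, but we have proved this only for Gaussian models.

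## References

Aizenman, M., Barsky, D. J. & Fernández, R. (1987). The phase transition in a general class of Ising-type models is sharp. *J. Statist. Phys.* **47**, 343–374.

Asmussen, S. & Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70**, 567–578.

Awerbuch, B. (1985). Complexity of network synchronization. *J. Assoc. Comput. Mach.* **32**, 804–823.

Bodineau, T. (2005). Slab percolation for the Ising model. *Probab. Theory Related Fields* **132**, 83–118.

Cocco, S. & Monasson, R. (2012). Adaptive cluster expansion for the inverse Ising problem: convergence, algorithm and tests. *J. Statist. Phys.* **147**, 252–314.

Combes, J. M. & Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.* **34**, 251–270.

Dempster, A. P. (1972). Covariance selection. *Biometrics* **28**, 157–175.

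Ding, J., Song, J. & Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* **186**, 477–492.

Dobrushin, R. L. & Shlosman, S. B. (1987). Completely analytical interactions: constructive description. *J. Statist. Phys.* **46**, 983–1014.

Griffiths, R. B. & Ruelle, D. (1971). Strict convexity ("continuity") of the pressure in lattice systems. *Commun. Math. Phys.* **23**, 169–175.

Grimmett, G. (2006). *The Random-Cluster Model*. Berlin: Springer.

Haah, J., Kothari, R. & Tang, E. (2022). Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. In *Proc. 63rd IEEE Symp. Foundations of Computer Science*.

Heng, P., He, S., Sun, Y. & Guo, J. (2025). Revisiting Madigan and Mosurski: collapsibility via minimal separators. arXiv:2510.09024.

Heng, P. & Sun, Y. (2023). Algorithms for convex hull finding in undirected graphical models. *Appl. Math. Comput.* **445**, 127852.

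Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Clarendon Press.

Madigan, D. & Mosurski, K. (1990). An extension of the results of Asmussen and Edwards on collapsibility in contingency tables. *Biometrika* **77**, 315–319.

Massam, H. & Wang, N. (2015). A local approach to estimation in discrete loglinear models. arXiv:1504.05434.

Meng, Z., Wei, D., Wiesel, A. & Hero, A. O. (2014). Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. arXiv:1303.4756.

Mizrahi, Y. D., Denil, M. & de Freitas, N. (2014). Linear and parallel learning of Markov random fields. arXiv:1308.6342.

Wang, X., Guo, J. & He, X. (2011). Finding the minimal set for collapsible graphical models. *Proc. Amer. Math. Soc.* **139**, 361–373.
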